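\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{A\arabic{assump}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{An Elementary Proof of Asymptotic Normality for\\ Online Decision Making via Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online decision rule selects the data from which it is learned, which complicates inference. Chen, Lu and Song derived the asymptotic normality of averaged, inverse probability weighted stochastic gradient descent under an $\varepsilon$-greedy policy from the Polyak--Juditsky theorem. We give a direct proof consisting of one scalar recursion, one summation by parts and one coupling. It uses no almost sure convergence theorem, no products of matrices and no martingale central limit theorem. The normal limit comes from the central limit theorem for i.i.d.\ vectors. We also make explicit a continuity condition on the greedy rule that the original proof uses tacitly, and show that the statement is false without such a condition. For reward models continuous in the parameter, our argument covers every case in which the stated limit is correct.
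\end{abstract}

\section{Introduction}\label{sec:intro}

A website that recommends articles, or a trial that assigns treatments, may revise its decision rule after every response. Stochastic gradient descent (SGD) suits this task because it needs no stored history. \citet{chen2021} combined it with $\varepsilon$-greedy exploration and inverse probability weighting (IPW). Their main theorem, Theorem 3.1 of that paper, says that the averaged iterate is asymptotically normal with an explicit sandwich covariance. Their confidence intervals for the parameters rest on this result.

Their proof checks the hypotheses of Theorem 2 of \citet{polyak1992}, partly by reference to \citet{fang2018}, so most of the work lies in the cited theorem. There one first proves almost sure convergence by a supermartingale argument \citep{robbins1971}. One then estimates sums of the matrix products $\prod_s(I-\alpha_sH)$ to treat a linearized recursion, compares the true recursion with the linear one by a stopping argument, and applies a martingale central limit theorem. The recent exposition of \citet[Section 12.3]{chewi2026} likewise starts from the linear case and its matrix sums.

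A shorter route to the average is to sum the recursion by parts, as in \citet{pelletier2000} and \citet{bach2011}. This requires a rate for the individual iterates. Bach and Moulines obtain the rate from global strong convexity, which fails for the logistic loss. \citet{fort2015} deduces the central limit theorem for the average from a localized rate, but works on the event that the iterates converge, so convergence needs its own proof, and the martingale central limit theorem is still used. For contextual bandits, \citet{chang2022} allow general weights under a continuity condition on the policy, compare with observations drawn under the limiting policy, and obtain a Bahadur representation. \citet{guo2026} identify convergence of the inverse propensities as a sufficient condition for normality of IPW Z-estimators. That ties between actions can destroy normality is known from \citet{zhang2020}.

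We prove the theorem from first principles, with two simplifications. 1) A single recursion for the second moment of the iterate, killed on leaving a large ball, gives both the probability of leaving and the rate inside. The separate proof of almost sure convergence disappears. 2) Running the adaptive policy and its limit on the same random numbers turns the leading term into an i.i.d.\ sum. The martingale central limit theorem disappears, together with its conditional covariance and Lindeberg conditions. The only fact about martingales left in the proof is that their increments are orthogonal. The devices themselves are classical. Stopped second moments appear in \citet{polyak1992}, our exit bound is the usual argument behind maximal inequalities, and our rate induction is a case of the lemma of \citet{chung1954}. Summation by parts and comparison with the limiting policy come from the works above. What we contribute is their combination into a short complete proof, and an exact description of when the theorem holds.

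Section \ref{sec:algo} recalls the algorithm. Section \ref{sec:para} gives the assumptions, the results and two examples, and Section \ref{sec:discuss} comments on scope. The whole proof of the theorem is in Appendix \ref{sec:proof}. Appendix \ref{sec:necessity} proves a converse and is not needed for the theorem.

\section{The Algorithm}\label{sec:algo}

\subsection{Epsilon-greedy decisions}

At step $t$ a feature $X_t\sim\p_X$ arrives independently of the past, an action $A_t\in\{0,1\}$ is taken, and a reward $Y_t$ is drawn from a fixed law $\p_{Y|X,A}$. The mean reward is modeled by $\mu(a,x;\beta)$ with $\beta\in\R^{2p}$. The loss has the form
\begin{equation}\label{eq:block}
\ell(\beta;x,a,y)=(1-a)\,\ell_0(\beta_{[1:p]};x,y)+a\,\ell_1(\beta_{[p+1:2p]};x,y).
\end{equation}
Write $d_\beta(x)=I\{\mu(1,x;\beta)>\mu(0,x;\beta)\}$ for the greedy rule. Given iterates $\hat\beta_s$ and exploration rates $\varepsilon_t\in(0,1]$, put $\pi_0=1/2$ and, for $t\ge1$,
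\[
\bar\beta_t=\frac1t\sum_{s=1}^t\hat\beta_s,\qquad
\pi_t(x)=(1-\varepsilon_t)\,d_{\bar\beta_t}(x)+\frac{\varepsilon_t}{2}.
\]
The action $A_t$ equals one with probability $\pi_{t-1}(X_t)$.

We realize this experiment as follows, which does not change its law. Let $Z_t=(X_t,Y_t(0),Y_t(1),U_t)$ be i.i.d., where $Y_t(a)$ has law $\p_{Y|X,A}(\cdot\mid X_t,a)$ given $X_t$, and $U_t$ is uniform on $(0,1)$ and independent of the other entries. Set $A_t=I\{U_t\le\pi_{t-1}(X_t)\}$ and $Y_t=Y_t(A_t)$. Expectation given $Z_1,\dots,Z_t$ is denoted by $\E_t$.

\subsection{Weighted gradients}

For a propensity function $\pi$, the IPW gradient is
\begin{equation}\label{eq:G}
G(\beta,\pi;Z)=\frac{I\{U\le\pi(X)\}}{2\pi(X)}\nabla\ell(\beta;X,1,Y(1))
+\frac{I\{U>\pi(X)\}}{2\{1-\pi(X)\}}\nabla\ell(\beta;X,0,Y(0)).
\end{equation}
Starting from a fixed $\hat\beta_0$, which is zero in \citet{chen2021}, the algorithm sets
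\begin{equation}\label{eq:sgd}
\hat\beta_t=\hat\beta_{t-1}-\alpha_tg_t,\qquad g_t=G(\hat\beta_{t-1},\pi_{t-1};Z_t).
\end{equation}
Let $\E^\circ$ be expectation over $O=(X,A,Y)$ when $A$ is chosen by a fair coin. The target is the minimizer $\beta^*$ of $L(\beta)=\E^\circ\ell(\beta;O)$. The parameter space $\mathcal B$ is understood to be convex, to contain the iterates, and to have $\beta^*$ in its interior. Since \eqref{eq:sgd} has no projection, normally $\mathcal B=\R^{2p}$.

\section{Parameter Inference}\label{sec:para}

Each of the first three assumptions is implied by the corresponding assumption of \citet{chen2021}.

\begin{assump}\label{as:ell}
For $\beta\in\mathcal B$, the loss is integrable and differentiable in $\beta$, and $\E^\circ\nabla\ell(\beta;O)=\nabla L(\beta)$.
\end{assump}

\begin{assump}\label{as:L}
$L$ is convex with minimizer $\beta^*$, and $\E^\circ\norm{\nabla\ell(\beta^*;O)}^2<\infty$. Near $\beta^*$ the Hessian exists and satisfies $\norm{\nabla^2L(\beta)-H}\le L_2\norm{\beta-\beta^*}$, where $H=\nabla^2L(\beta^*)$ is positive definite.
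\end{assump}

\begin{assump}\label{as:diff}
$\E^\circ\norm{\nabla\ell(\beta;O)-\nabla\ell(\beta^*;O)}^2\le L_3\norm{\beta-\beta^*}^2$ for all $\beta\in\mathcal B$.
\end{assump}

The last step of the original proof replaces $d_{\bar\beta_t}$ by $d_{\beta^*}$ under an integral, citing the continuous mapping theorem. Since $d_\beta$ is an indicator, this presupposes a continuity property, which we write out.

\begin{assump}\label{as:cont}
$\p_X\{x:d_\beta(x)\ne d_{\beta^*}(x)\}\to0$ as $\beta\to\beta^*$.
\end{assump}

By dominated convergence, \ref{as:cont} holds if $\mu(a,x;\cdot)$ is continuous at $\beta^*$ and the tie $\mu(1,X;\beta^*)=\mu(0,X;\beta^*)$ has probability zero. Example \ref{ex:tie} shows that it cannot simply be omitted.

When $\varepsilon_t\to\varepsilon_\infty$, define
\[
\pi^*=(1-\varepsilon_\infty)d_{\beta^*}+\frac{\varepsilon_\infty}{2},\qquad
g_t^*=G(\beta^*,\pi_{t-1};Z_t),
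\]
and let $\Sigma_a(X)=\E[\nabla\ell(\beta^*;X,a,Y(a))\nabla\ell(\beta^*;X,a,Y(a))^T\mid X]$.

\begin{theorem}\label{thm:main}
Let \ref{as:ell} to \ref{as:diff} hold, let $\alpha_t=\alpha t^{-\gamma}$ with $\alpha>0$ and $1/2<\gamma<1$, and let $\varepsilon_t\to\varepsilon_\infty>0$. Then
\begin{equation}\label{eq:expansion}
\sqrt t\,(\bar\beta_t-\beta^*)=-H^{-1}\frac1{\sqrt t}\sum_{s=1}^tg_s^*+o_p(1).
\end{equation}
If \ref{as:cont} holds as well, then
\begin{equation}\label{eq:clt}
\sqrt t\,(\bar\beta_t-\beta^*)\overset{d}{\to}\mathcal N(0,H^{-1}SH^{-1}),\qquad
S=\frac14\int\left(\frac{\Sigma_1}{\pi^*}+\frac{\Sigma_0}{1-\pi^*}\right)d\p_X.
\end{equation}
\end{theorem}

The limit \eqref{eq:clt} is the conclusion of Theorem 3.1 of \citet{chen2021}. The proof in Appendix \ref{sec:proof} has three steps. First, outside an event of arbitrarily small probability, $\hat\beta_t$ has mean squared error $O(\alpha_t)$. Second, summing the updates gives \eqref{eq:expansion}. Third, $g_s^*$ is replaced by the i.i.d.\ vector $G(\beta^*,\pi^*;Z_s)$.

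The third step uses \ref{as:cont} only through its consequence
\begin{equation}\label{eq:stable}
\frac1t\sum_{s=0}^{t-1}\E\int|\pi_s-\pi^*|\,d\nu\to0,
\qquad\text{where } d\nu=\mathrm{tr}(\Sigma_0+\Sigma_1)\,d\p_X.
\end{equation}
The measure $\nu$ is finite by \ref{as:L}. For continuous reward models, no proof of \eqref{eq:clt} can reach further than this condition.

\begin{proposition}\label{prop:exact}
Assume \ref{as:ell} to \ref{as:diff} and the rates of Theorem \ref{thm:main}. Then \eqref{eq:stable} implies \eqref{eq:clt}. Conversely, if $\mu(a,x;\cdot)$ is continuous at $\beta^*$ for all $a$ and $x$, then \eqref{eq:clt} implies \eqref{eq:stable}.
\end{proposition}

\begin{example}[Linear and logistic reward models]
In both models, $d_\beta(x)=I\{x^T(\beta_{[p+1:2p]}-\beta_{[1:p]})>0\}$. Hence \ref{as:cont} holds whenever the contrast $X^T(\beta^*_{[p+1:2p]}-\beta^*_{[1:p]})$ has no atom at zero. This is so in the simulations of \citet{chen2021}, where the contrast has a nondegenerate normal law.
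\end{example}

\begin{example}[Tied actions]\label{ex:tie}
Take $p=1$, $X\equiv1$, $\beta=(b_0,b_1)^T$ and $\mu(a,x;\beta)=b_a$. Let $Y$ be standard normal under both actions, and let $\ell=\log\cosh(y-b_a)$. The first three derivatives of $\log\cosh$ are bounded and the second is positive. Thus \ref{as:ell} to \ref{as:diff} hold on $\R^2$, also in their original form, with $\beta^*=0$ and $H$ a multiple of the identity. Choose $\hat\beta_0=0$ and $\varepsilon_t\equiv1/2$. Then $\pi^*=1/4$, so the covariance in \eqref{eq:clt} is a positive multiple of $\mathrm{diag}(1,3)$.

Given the past and $A_t$, the difference between the coordinates of $\bar\beta_t$ is a strictly monotone function of $Y_t$. It is therefore almost surely nonzero for all $t\ge1$. Off this null set, the algorithm is symmetric under exchange of the two actions. The coordinates of $\bar\beta_t$ thus have the same law for every $t$, and \eqref{eq:clt} is false.
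\end{example}

\section{Discussions}\label{sec:discuss}

We have derived the limit law of the weighted SGD average from second moment calculations and the classical central limit theorem. We close with three comments on scope.

\begin{enumerate}
\item \textit{Moments and curvature.} The proof needs only second moments of the gradients. It requires neither strong convexity away from $\beta^*$ nor a small constant $\alpha$, and $S$ may be singular.
\item \textit{Other policies.} The proof of \eqref{eq:expansion} uses only that $\pi_t$ is determined by the past and stays away from zero and one. Any such policy gives a $\sqrt t$-consistent average, with or without ties.
\item \textit{Variance and value estimation.} The results of \citet{chen2021} on plugin variance estimators and on the value of the optimal rule are separate statements that build on the main theorem. We do not reprove them.
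\end{enumerate}

\appendix
\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Put $\Delta_t=\hat\beta_t-\beta^*$ and $\kappa=\inf_t\varepsilon_t>0$. All the propensities lie in $[\kappa/2,1-\kappa/2]$. Averaged over $U$, each weight in \eqref{eq:G} has mean $1/2$ and second moment at most $1/(2\kappa)$, and the product of the two weights is zero. So \ref{as:ell} to \ref{as:diff} give, for some constant $K$,
\begin{equation}\label{eq:moments}
\begin{gathered}
\E_{t-1}g_t=\nabla L(\hat\beta_{t-1}),\qquad \E_{t-1}g_t^*=0,\qquad \E_{t-1}\norm{g_t^*}^2\le K,\\
\E_{t-1}\norm{g_t-g_t^*}^2\le K\norm{\Delta_{t-1}}^2,\qquad
\E_{t-1}\norm{g_t}^2\le K(1+\norm{\Delta_{t-1}}^2).
\end{gathered}
\end{equation}
Enlarging $K$, we also have, whenever $\beta^*+v\in\mathcal B$,
\begin{equation}\label{eq:taylor}
\norm{\nabla L(\beta^*+v)-Hv}\le K\norm v^2.
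\end{equation}
For small $v$ this follows from \ref{as:L} and the mean value inequality. For other $v$ it follows from $\norm{\nabla L(\beta^*+v)}\le\sqrt{L_3}\norm v$, a consequence of \ref{as:diff}.

Fix a radius $r>\norm{\Delta_0}$. Let $2\lambda$ be the least eigenvalue of $H$, and put $\theta=\min\{1,\lambda/(Kr)\}$ and $c=\lambda\theta$. For $\norm v\le r$, convexity and \eqref{eq:taylor} yield
\begin{equation}\label{eq:drift}
\langle\nabla L(\beta^*+v),v\rangle\ge\langle\nabla L(\beta^*+\theta v),v\rangle
\ge2\lambda\theta\norm v^2-K\theta^2\norm v^3\ge c\norm v^2.
\end{equation}
Constants in $O(\cdot)$ below may depend on $r$.

\medskip\noindent\textit{Step 1: one recursion.} Define
\[
J_t=I\Big\{\max_{s\le t}\norm{\Delta_s}\le r\Big\},\qquad J=\lim_tJ_t,\qquad
u_t=\E(J_t\norm{\Delta_t}^2),\qquad q_t=P(J_t=0).
\]
At the first exit from the ball we have $\norm{\Delta_t}>r$, so
\[
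J_t\norm{\Delta_t}^2+r^2(J_{t-1}-J_t)\le J_{t-1}\norm{\Delta_{t-1}-\alpha_tg_t}^2.
\]
Expand the square and take expectations. By \eqref{eq:moments} and \eqref{eq:drift},
\begin{equation}\label{eq:rec}
u_t+r^2(q_t-q_{t-1})\le(1-2c\alpha_t)u_{t-1}+K\alpha_t^2(1+u_{t-1}).
\end{equation}
In particular, $m_t=1+u_t+r^2q_t$ satisfies $m_t\le(1+K\alpha_t^2)m_{t-1}$. Hence $m_t\le C_0:=(1+\norm{\Delta_0}^2)\exp(K\sum_s\alpha_s^2)$. This constant is finite because $\gamma>1/2$, and it does not depend on $r$.

Since $\gamma<1$, we have $\alpha_{t-1}/\alpha_t=1+O(1/t)=1+o(\alpha_t)$. Drop the nonnegative term $r^2(q_t-q_{t-1})$ from \eqref{eq:rec} and divide by $\alpha_t$. For all large $t$,
\[
\frac{u_t}{\alpha_t}\le(1-c\alpha_t)\frac{u_{t-1}}{\alpha_{t-1}}+c\alpha_t\frac{KC_0}{c}
\le\max\Big\{\frac{u_{t-1}}{\alpha_{t-1}},\frac{KC_0}{c}\Big\}.
\]
We conclude that
\begin{equation}\label{eq:rate}
P(J=0)\le C_0/r^2,\qquad u_t=O(t^{-\gamma}).
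\end{equation}

\medskip\noindent\textit{Step 2: summation by parts.} Write $g_s=H\Delta_{s-1}+g_s^*+e_s+\rho_s$, where
\[
e_s=g_s-g_s^*-\nabla L(\hat\beta_{s-1}),\qquad \rho_s=\nabla L(\hat\beta_{s-1})-H\Delta_{s-1}.
\]
Summing over $s$ gives
\[
R_t:=tH(\bar\beta_t-\beta^*)+\sum_{s=1}^tg_s^*
=H(\Delta_t-\Delta_0)+\sum_{s=1}^tg_s-\sum_{s=1}^te_s-\sum_{s=1}^t\rho_s.
\]
The first term on the right is bounded on $\{J=1\}$. For the second, $g_s=(\Delta_{s-1}-\Delta_s)/\alpha_s$, so
\[
\sum_{s=1}^tg_s=\frac{\Delta_0}{\alpha_1}-\frac{\Delta_t}{\alpha_t}
+\sum_{s=1}^{t-1}\Big(\frac1{\alpha_{s+1}}-\frac1{\alpha_s}\Big)\Delta_s.
\]
Here $\alpha_{s+1}^{-1}-\alpha_s^{-1}=O(s^{\gamma-1})$ and $\E(J\norm{\Delta_s})\le\sqrt{u_s}=O(s^{-\gamma/2})$. Thus $\E(J\norm{\sum_{s\le t}g_s})=O(t^{\gamma/2})$.

Next, $e_s$ is $g_s-g_s^*$ minus its conditional mean, so the vectors $J_{s-1}e_s$ are orthogonal in $L^2$. By \eqref{eq:moments} and \eqref{eq:taylor},
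\[
\E\Big(J\Big\lVert\sum_{s=1}^te_s\Big\rVert^2\Big)\le\E\Big\lVert\sum_{s=1}^tJ_{s-1}e_s\Big\rVert^2\le K\sum_{s<t}u_s,
\qquad
\E\Big(J\Big\lVert\sum_{s=1}^t\rho_s\Big\rVert\Big)\le K\sum_{s<t}u_s.
\]
Both bounds are $O(t^{1-\gamma})$. Altogether $\E(J\norm{R_t})=O(t^{\gamma/2}+t^{1-\gamma})=o(\sqrt t)$. Markov's inequality and \eqref{eq:rate} now give, for every $\eta>0$,
\[
\limsup_{t\to\infty}P(\norm{R_t}>\eta\sqrt t)\le C_0/r^2.
\]
Letting $r\to\infty$ proves \eqref{eq:expansion}. Since $\E\norm{\sum_{s\le t}g_s^*}^2\le Kt$ by orthogonality, it also follows that $\bar\beta_t\overset{p}{\to}\beta^*$.

\medskip\noindent\textit{Step 3: coupling.} The vectors $\psi_s=G(\beta^*,\pi^*;Z_s)$ are i.i.d., and \eqref{eq:G} shows that they have mean zero and covariance $S$. For $w,w'\in[\kappa/2,1]$, expanding the square gives
\[
\E\left(\frac{I\{U\le w\}}{w}-\frac{I\{U\le w'\}}{w'}\right)^2
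=\left|\frac1w-\frac1{w'}\right|\le\frac{4}{\kappa^2}|w-w'|.
\]
Apply this to the first weight in \eqref{eq:G}, and to the second with $1-U$ in place of $U$. The differences $g_s^*-\psi_s$ have conditional mean zero and hence are orthogonal, so
\begin{equation}\label{eq:couple}
\E\Big\lVert\frac1{\sqrt t}\sum_{s=1}^t(g_s^*-\psi_s)\Big\rVert^2
=\frac1t\sum_{s=1}^t\E\norm{g_s^*-\psi_s}^2
\le\frac{2}{\kappa^2t}\sum_{s=0}^{t-1}\E\int|\pi_s-\pi^*|\,d\nu.
\end{equation}
For $s\ge1$ we have $|\pi_s-\pi^*|\le|\varepsilon_s-\varepsilon_\infty|+I\{d_{\bar\beta_s}\ne d_{\beta^*}\}$. The function $\beta\mapsto\nu\{d_\beta\ne d_{\beta^*}\}$ is bounded. By \ref{as:cont} it tends to zero as $\beta\to\beta^*$, because $\nu$ has an integrable density with respect to $\p_X$. Since $\bar\beta_s\overset{p}{\to}\beta^*$, bounded convergence gives \eqref{eq:stable}.

By \eqref{eq:stable} and \eqref{eq:couple}, the expansion \eqref{eq:expansion} becomes
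\[
\sqrt t\,(\bar\beta_t-\beta^*)=-H^{-1}\frac1{\sqrt t}\sum_{s=1}^t\psi_s+o_p(1).
\]
The central limit theorem for i.i.d.\ vectors gives $t^{-1/2}\sum_{s\le t}\psi_s\overset{d}{\to}\mathcal N(0,S)$, and \eqref{eq:clt} follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}\label{sec:necessity}

\begin{proof}
Step 3 above derived \eqref{eq:clt} from \eqref{eq:stable}. Conversely, assume \eqref{eq:clt}. By \eqref{eq:expansion}, $M_t=t^{-1/2}\sum_{s\le t}g_s^*$ converges in law to $\mathcal N(0,S)$.

We first check that $\norm{M_t}^2$ is uniformly integrable. We have $\norm{g_s^*}\le\Gamma_s:=\kappa^{-1}\sum_a\norm{\nabla\ell(\beta^*;X_s,a,Y_s(a))}$, and the $\Gamma_s$ are i.i.d.\ and square integrable. For $k>0$ let
\[
M_t^{k}=\frac1{\sqrt t}\sum_{s=1}^t\big[g_s^*I\{\Gamma_s\le k\}-\E_{s-1}(g_s^*I\{\Gamma_s\le k\})\big].
\]
The inequality of \citet{azuma1967} says that a sum of $t$ real martingale differences bounded by $b$ exceeds $x\sqrt t$ in absolute value with probability at most $2e^{-x^2/(2b^2)}$. Applied to each coordinate, it gives $\sup_t\E\norm{M_t^k}^4<\infty$. By orthogonality, $\sup_t\E\norm{M_t-M_t^k}^2\le\E(\Gamma_1^2I\{\Gamma_1>k\})$, which tends to zero as $k\to\infty$. These two facts give uniform integrability, and hence $\E(M_tM_t^T)\to S$.

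By \eqref{eq:block}, $\Sigma_0$ and $\Sigma_1$ occupy different diagonal blocks. Put $d\nu_a=\mathrm{tr}(\Sigma_a)\,d\p_X$ and
\[
z_{1,s}=\frac1{\pi^*}-\frac1{\pi_s},\qquad z_{0,s}=\frac1{1-\pi_s}-\frac1{1-\pi^*}.
\]
Taking the trace of each block of $\E(M_tM_t^T)-S$ yields
\begin{equation}\label{eq:signed}
\frac1t\sum_{s=0}^{t-1}\E\int z_{a,s}\,d\nu_a\to0,\qquad a=0,1.
\end{equation}
Each $z_{a,s}$ equals $\pi_s-\pi^*$ times a factor in $[1,4/\kappa^2]$. Therefore
\begin{equation}\label{eq:onesided}
|\pi_s-\pi^*|\le|z_{a,s}|\le z_{a,s}+8\kappa^{-2}(\pi^*-\pi_s)^+.
\end{equation}
For $s\ge1$ we also have
\[
(\pi^*-\pi_s)^+\le|\varepsilon_s-\varepsilon_\infty|+I\{d_{\beta^*}=1,\ d_{\bar\beta_s}=0\}.
\]
The rule $d_\beta$ is defined by a strict inequality, so continuity of $\mu$ gives $\nu\{d_{\beta^*}=1,\ d_\beta=0\}\to0$ as $\beta\to\beta^*$. As $\bar\beta_s\overset{p}{\to}\beta^*$, it follows that $\E\int(\pi^*-\pi_s)^+d\nu\to0$. Now integrate \eqref{eq:onesided} against $\nu_a$, add over $a$, take expectations and average over $s$. By \eqref{eq:signed}, this proves \eqref{eq:stable}.
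\end{proof}

\end{document}
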